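# How many valuations does a pure equilibrium need? On exact purification in discrete auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-price and all-pay auctions with discrete bids have pure-strategy equilibria when independent private valuations are continuous, but can lose them when valuations are discrete too. We ask how finely valuations must be measured for these equilibria to return. We fix a number of risk-neutral bidders who never bid above their valuations, let the bid increment be $1/M$, and round valuations in $[0,1]$ to the midpoints of $S\ge M$ equal intervals. For almost every profile of continuous positive densities, in the sense of prevalence, the least $S$ that admits a pure equilibrium is $M^{\Theta(M)}$. This holds in both formats, whether tied bidders lose or ties are broken fairly. If $S$ is only polynomial in $M$, every equilibrium involves randomisation at a positive fraction of all bids. For almost every continuous positive density shared by all bidders, we obtain the same threshold for symmetric equilibria and a lower bound of $\exp(M^c)$ for all equilibria. When tied bidders lose, the threshold for symmetric equilibria also holds for almost every smooth positive density, and we find its exact exponent.

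**Keywords:** Auctions, Discretisation, Pure-strategy equilibrium, Purification

**JEL Codes:** C62, C72, D44

## 1 Introduction

The standard existence theorems for pure-strategy equilibria in auctions assume that valuations are continuously distributed (Maskin and Riley, 2000; Athey, 2001; Reny and Zamir, 2004). Discrete bids are no obstacle to them. With finitely many actions and independent atomless types, any randomisation can be replaced by a dependence on one's type (Radner and Rosenthal, 1982; Milgrom and Weber, 1985). Chwe (1989) describes such an equilibrium for the first-price auction.

Discrete valuations are another matter. Rasooly and Gavidia-Calderon (2020) put uniformly distributed valuations and bids on one grid. They show that symmetric pure equilibria then disappear from the all-pay auction, and often from the first-price auction, however fine the grid. They also compute small examples with no pure equilibrium at all, conjecture that this is common in larger games, and question what the existence theorems say about real auctions.

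There is a natural reply. Bids may come in whole pounds, but valuations can come in pennies, or in millionths of a penny. Once each bid is shared by a great many types, one might expect purification to work again. This paper asks how many types are needed.

For typical distributions, the number is enormous. Let the bid increment be $1/M$, let each bidder have $S\ge M$ evenly spaced valuations in $[0,1]$, and rule out bids above valuations. For almost every profile of continuous positive densities and all large $M$, we show that neither auction has a pure equilibrium for **any** $S$ between $M$ and $M^{cM}$, where $c>0$ is a constant. The result covers any fixed number of bidders and both of the tie-breaking rules studied by Rasooly and Gavidia-Calderon. It is sharp up to the constant: if valuations are rounded to the midpoints of their intervals, some $S\le M^{CM}$ always admits a pure equilibrium. Valuations must therefore be recorded to about $M\log M$ digits before exact purification is first possible.

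We also bound the amount of randomisation. For the same distributions, if $S$ is at most a fixed power of $M$, then in every equilibrium a positive fraction of all bids are submitted by types who randomise.

Identical bidders need separate treatment. For almost every common continuous density, the threshold for symmetric equilibria is again $M^{\Theta(M)}$, and even asymmetric pure equilibria need more than $\exp(M^c)$ valuations. When tied bidders lose, we can also handle smooth densities. For almost every such density, the threshold for symmetric equilibria is $M^{(\mu+o(1))M}$, where $\mu$ is the highest bid in the textbook equilibrium.

Earlier non-existence results concern particular distributions. Besides the uniform case, they include examples with two valuations (Maskin and Riley, 1985; Escamocher et al., 2009; Filos-Ratsikas et al., 2024). Filos-Ratsikas et al. (2024, 2026) study the complexity of deciding existence in a given first-price auction, and Bichler et al. (2022) relate approximate equilibria of discrete and continuous auctions. We know of no earlier bound on the number of types needed for exact existence. Our method of bounding an expected number of equilibria is familiar from the study of random games. The conclusion is quite different, however: a large two-player game with independent, identically and continuously distributed payoffs has a pure equilibrium with probability near $1-1/e$ (Goldberg et al., 1968).

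Section 2 sets out the model. Sections 3–5 treat heterogeneous bidders, identical bidders and smooth distributions, and Section 6 concludes. Proofs appear in the appendix.

## 2 The model

There are $n\ge2$ risk-neutral bidders and one object. Bids belong to $\{0,\varepsilon,2\varepsilon,\dots,1\}$, where $\varepsilon=1/M$. Each bidder $i$ receives an independent draw from a distribution $F_i$ on $[0,1]$ with a continuous, strictly positive density $f_i$.

Valuations are rounded draws. Let $S\ge M$ be an integer, write $\delta=1/S$, and fix $\theta\in[0,1)$. A draw in $[k\delta,(k+1)\delta)$ becomes the private valuation, or *type*, $(k+\theta)\delta$. The bidder observes only her type. Midpoint rounding is $\theta=1/2$. The uniform model of Rasooly and Gavidia-Calderon corresponds to $\theta=0$, $S=M$ and $f_i\equiv1$.

Let $G_j(b)$ be the probability that $j$ bids strictly less than $b$, and let $x_j(b)$ be the probability that she bids $b$. We say that $j$ *uses* $b$ if $x_j(b)>0$. In the *model without ties*, only a strictly highest bid wins. In the *model with ties*, the winner is drawn uniformly from the highest bidders. Bidder $i$'s probability of winning is, respectively,

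$$
W_i(b)=\prod_{j\ne i}G_j(b)\qquad\text{or}\qquad W_i(b)=\int_0^1\prod_{j\ne i}\big[(1-s)G_j(b)+sG_j(b+\varepsilon)\big]\,ds. \tag{1}
$$

Her payoff is $\pi_i(v,b)=(v-\lambda b)W_i(b)-(1-\lambda)b$, where $\lambda=1$ in the first-price auction and $\lambda=0$ in the all-pay auction. Unless stated otherwise, each result holds for both formats and both tie-breaking rules, with $n$ and $\theta$ fixed as $M$ grows.

An *equilibrium* is a possibly mixed Bayes–Nash equilibrium in which no type bids above her valuation. This includes every equilibrium in undominated strategies. A bid is *mixed* if it is used by a type who also uses some other bid. An equilibrium is pure exactly when no bid is mixed.

Writing $\kappa_i(b)=\lambda W_i(b)+1-\lambda$, we have

$$
\pi_i(v,b')-\pi_i(v,b)=(v-\lambda b')\big(W_i(b')-W_i(b)\big)-(b'-b)\kappa_i(b). \tag{2}
$$

The lowest type bids zero, so every positive bid has some chance of winning. Hence, if $i$ uses $b'$ and $b<b'$, then $W_i(b)<W_i(b')$. The difference (2) is then strictly increasing in $v$ and vanishes at the *indifference value*

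$$
v_i(b,b')=\lambda b'+\frac{(b'-b)\,\kappa_i(b)}{W_i(b')-W_i(b)}. \tag{3}
$$

Types who use $b$ lie weakly below this value, and types who use $b'$ lie weakly above it. In particular, equilibrium strategies are monotone.

We use "almost every" in the sense of prevalence, the usual extension of Lebesgue's notion to function spaces (Christensen, 1972; Hunt et al., 1992). A property holds for *almost every* density if the exceptions lie in a Borel set $\mathcal N$ with the following feature. There is a random continuous function $Z$ with integral zero such that $\mathbb P(g+Z\in\mathcal N)=0$ for **every** continuous $g$ with integral one. The definitions for profiles of densities and for smooth densities are analogous.

In Sections 3 and 4 we take

$$
Z(v)=\sum_{k\ge1}\frac{\xi_k\cos(\pi kv)}{\sqrt k\,\log^2(k+1)}, \tag{4}
$$

where the $\xi_k$ are independent standard normal variables. This function is almost surely continuous, since a Gaussian series $\sum a_k\xi_k\cos(\pi kv)$ converges uniformly almost surely whenever $\sum a_k^2\log^2k<\infty$ (see Kahane, 1985). Any positive multiple of $Z$ would do equally well, so the perturbation can be made arbitrarily small.

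## 3 Heterogeneous bidders

We first describe how bids are spread out. The *upper range* of an equilibrium is the set of bids $b$, up to the highest bid used, at which $G_i(b)\ge1/2$ for every $i$.

**Lemma 1.** *Suppose all densities take values in $[1/K,K]$. There are $c,C>0$, depending only on $n$ and $K$, such that for large $M$ the upper range of every equilibrium contains at least $cM$ bids. Within this range:*

*(a) $x_i(b)\le C\varepsilon$ for all $i$ and $b$.*

*(b) If type $v$ of bidder $i$ uses $b$, then $v-\lambda b\ge c$, and $W_i(b)-W_i(b')\ge c(b-b')$ for every $b'<b$.*

*(c) If $i$ uses a bid $b$ other than the lowest, then some opponent puts probability at least $c\varepsilon$ on $b-\varepsilon$ or, in the model with ties, on $b$.*

*(d) Among any $C$ consecutive bids, at least one is used.*

A *pure window* of length $L$ is a run of $L$ consecutive bids in the upper range, none of which is mixed and none of which is any bidder's highest bid. Our main estimate says that long pure windows are very unlikely.

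**Lemma 2.** *Let $f_i=g_i+Z_i$, where the $g_i$ are continuous functions with integral one and the $Z_i$ are independent copies of (4). For each $K$ there are $c,C>0$ such that the following holds for large $M$, all $S\ge M$ and all $L$. The probability that the densities take values in $[1/K,K]$ and some equilibrium has a pure window of length $L$ is at most*

$$S^C M^{-cL}.$$

Formula (3) explains why refining the valuations does so little. For neighbouring bids, its denominator is of order $1/M$. If an opponent moves a threshold between two bids by one valuation, the indifference value therefore moves by about $M$ valuations. This ratio does not depend on $S$. Yet a pure equilibrium needs each indifference value to fall between the two adjacent valuations at which the bid actually changes. Heuristically, each such requirement is met with probability about $1/M$, and a window imposes about $L$ of them.

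The proof has to do more, because the requirements need not be independent. Bidders can skip bids in irregular patterns, and some bids can be used with extremely small probability. We handle both difficulties by estimating volumes instead of solving the equilibrium equations. This leads to our main result.

**Proposition 1.** *For almost every profile of continuous positive densities there is $c>0$ such that, for all large $M$ and all $S\ge M$, every equilibrium has at least*

$$\left\lfloor \frac{cM\log M}{\log S}\right\rfloor$$

*mixed bids. In particular, there is no pure equilibrium if $M\le S\le M^{cM}$.*

For example, when $S\le M^{100}$, at least $\lfloor cM/100\rfloor$ bids are mixed. The qualification "almost every" is necessary, since the uniform two-bidder first-price auction has pure equilibria on arbitrarily fine grids (Rasooly and Gavidia-Calderon, 2020, Proposition 2).

The next result shows that the range of $S$ in Proposition 1 has the right order.

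**Proposition 2.** *Let $\theta\in(0,1)$. For every profile of continuous positive densities and all large $M$, some $S$ with $M\le S\le M^{(n^2+1)M}$ admits a pure equilibrium in which every type has a unique best response.*

To prove this, we take an equilibrium with continuous valuations and use Dirichlet's theorem to find a grid that passes very close to all its thresholds at once. The pairing of Dirichlet's theorem with a Borel–Cantelli bound is borrowed from metric Diophantine approximation.

**Corollary 1.** *Let $\theta\in(0,1)$. For almost every profile of continuous positive densities, the least $S\ge M$ that admits a pure equilibrium is $M^{\Theta(M)}$.*

## 4 Identical bidders

Profiles with $f_1=\dots=f_n$ form a negligible set, so Proposition 1 says nothing about them. We therefore repeat the analysis with one perturbation shared by all bidders.

**Lemma 3.** *Suppose that in Lemma 2 all bidders instead have the density $g+Z$. Then the probability in question is at most $S^C(\log S)^{CL}M^{-cL}$. If only symmetric equilibria are counted, it is at most $S^CM^{-cL}$.*

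The extra factor arises because different bidders' thresholds can nearly coincide, in which case the perturbation moves their bid distributions almost in step.

**Proposition 3.** *For almost every common continuous positive density there is $c>0$ such that, for all large $M$, the lower bound $\lfloor cM\log M/\log S\rfloor$ on the number of mixed bids holds*

*(a) for every symmetric equilibrium, whenever $S\ge M$;*

*(b) for every equilibrium, whenever $M\le S\le\exp(M^c)$.*

With identical bidders, the equilibrium in Proposition 2 can be chosen symmetric. For $\theta\in(0,1)$, the threshold for symmetric pure equilibria is therefore $M^{\Theta(M)}$. Part (b) shows that asymmetry cannot restore purity on any grid of polynomial size. This contrasts with the uniform three-bidder first-price auction, where Rasooly and Gavidia-Calderon find that it can.

## 5 Smooth distributions

A typical continuous density is very irregular, and one might suspect that this drives the results. For symmetric equilibria in the model without ties, we can show that it does not. Here we can also compute the exponent. Let

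$$\mu=\int_0^1 v\,dF(v)^{n-1},$$

which is the highest bid in the continuous equilibrium of either format.

**Proposition 4.** *Consider identical bidders in the model without ties, and let $\theta\in(0,1)$. For almost every infinitely differentiable positive density, the least $S\ge M$ that admits a symmetric pure equilibrium is*

$$M^{(\mu+o(1))M}.$$

A symmetric equilibrium uses about $\mu M$ bids. The proposition thus confirms the heuristic of Section 3: each bid in use multiplies the required number of valuations by about $M$.

## 6 Concluding remarks

Exact purification does not become available merely because there are many types per bid. For typical distributions, a fine discrete auction has no pure equilibrium even when its valuations are finer than its bids by any fixed power. An experimenter or a numerical analyst should not expect to recover one by drawing valuations to a few more decimal places.

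These results concern exact equilibrium. For every $S$, letting each type bid as in an equilibrium with continuous valuations changes winning probabilities by $O(1/S)$, so no type can gain more than $O(1/S)$ by deviating. Our findings therefore do not imply that the continuous theory predicts bids or revenue badly. They show how far apart exact and approximate purification can be.

Two questions remain. For asymmetric equilibria among identical bidders, we locate the threshold only between $\exp(M^c)$ and $M^{CM}$. For smooth densities, we have treated only symmetric equilibria without ties.

## Appendix: Proofs

Throughout, $M$ is large and densities take values in $[1/K,K]$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n$, $K$, $\theta$ and, where it appears, $\eta$. An *atom* is a pair $(i,b)$ with *mass* $x_i(b)>0$. The atoms *opposing* it are those of the other bidders.

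We will use the following fact repeatedly. For each $\eta>0$,

$$
\text{a type } v\ge\eta \text{ uses only bids } b \text{ with } v-\lambda b\ge c. \tag{5}
$$

This is trivial if $\lambda=0$. If $\lambda=1$, the type could make the highest bid not exceeding $v/2$. That bid wins whenever all opposing valuations lie below it, so it earns at least $c$. Her equilibrium payoff is at most $v-b$, which gives (5).

### Proof of Lemma 1

Let $b_0$ be the lowest bid with $G_j(b_0+\varepsilon)\ge1/2$ for all $j$, and let $\bar b<1$ be the highest bid used. The upper range is $(b_0,\bar b]$.

Suppose $j$ uses $b\ge b_0$. Some opponent $i$ then uses $b$ or $b-\varepsilon$. Indeed, everyone uses zero, and for $b>0$ we have $W_j(b-\varepsilon)<W_j(b)$. Let $b'$ be the highest bid in $\{b-\varepsilon,b\}$ that $i$ uses, and let $v$ be her highest type using it.

Since $i$ bids at most $b'$ with probability at least $1/2$, monotonicity gives $v\ge1/(3K)$. This type does not gain by bidding $b+\varepsilon$, so (2) and (5) yield $W_i(b+\varepsilon)-W_i(b')\le C\varepsilon$. When $j$ bids $b$ and all other opponents bid at most $b$, that deviation raises her chance of winning by at least $1/2$. Hence $2^{-(n-1)}x_j(b)\le C\varepsilon$. This proves (a), and the same bound at $b_0$.

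Some bidder has $G_j(b_0)<1/2$. Her atoms in $[b_0,\bar b]$ have total mass above $1/2$, so the upper range contains at least $cM$ bids.

A type using a bid in the upper range is at least $1/(3K)$. Thus (b) follows from (5), (2) and $\kappa_i(b')\ge2^{-(n-1)}$.

Finally, $W_i(b)-W_i(b')$ is at most the total opposing mass in $[b',b]$, or in $[b',b)$ in the model without ties. Taking $b'=b-\varepsilon$ in (b) gives (c). If $b'$ begins a run of unused bids and $b$ is the next bid used, this mass is at most $C\varepsilon$. So $b-b'\le C\varepsilon$, which gives (d). ∎

### A bound on the perturbation

We need an estimate of the kind known as local nondeterminism (Berman, 1973).

**Lemma 4.** *Partition $[0,1]$, from left to right, into intervals $I_0,\dots,I_m$ of positive lengths $\ell_0,\dots,\ell_m$. Put $s_0=\ell_0$ and $s_r=\max(\ell_{r-1},\ell_r)$. The vector $(\int_{I_r}Z)_{r<m}$ has a density bounded by*

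$$\prod_{r=0}^m \frac{C\log^2(2/s_r)}{\ell_r}.$$

**Proof.** Let $\xi_0$ be a further independent standard normal variable, and put $X_r=\int_{I_r}(\xi_0+Z)$. For a function $h=h_0+\sum_{k\ge1} h_k\cos(\pi kv)$, define

$$Y_h=h_0\xi_0+\sum_{k\ge1}h_k\sqrt k\log^2(k+1)\,\xi_k .$$

Whenever $Y_h$ has finite variance, $\operatorname{Cov}(Y_h,X_r)=\int_{I_r}h$. Suppose $h$ has integral zero on each of $I_0,\dots,I_{r-1}$. By the Cauchy–Schwarz inequality, the conditional standard deviation of $X_r$ given $X_0,\dots,X_{r-1}$ is then at least $\int_{I_r}h/\sqrt{\operatorname{Var}Y_h}$.

Write $s=s_r$, and let $t$ be the left end of $I_r$. If $s=\ell_r$, let $h$ be the tent function of height one on $I_r$. Otherwise let $h$ interpolate linearly between the values $0,-\frac12,1,1,0$ at the points $t-s,\ t-s/2,\ t,\ t+s,\ t+2s$. Set it to zero elsewhere and restrict it to $[0,1]$. In both cases the earlier integrals vanish and $\int_{I_r}h\ge\ell_r/2$.

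We have $|h_k|\le Cs$, and two integrations by parts give $|h_k|\le C/(k^2s)$. Hence $\operatorname{Var}Y_h\le C\log^4(2/s)$. Multiplying the conditional densities shows that the density of $(X_0,\dots,X_m)$ obeys the stated bound.

Finally, $\xi_0=\sum X_r$, and the linear map from $(X_0,\dots,X_m)$ to $((\int_{I_r}Z)_{r<m},\xi_0)$ has determinant one. Since $\xi_0$ is independent of $Z$, evaluating the joint density at $\xi_0=0$ proves the lemma. ∎

### Proof of Lemmas 2 and 3

We may assume that $L$ exceeds a large constant, since otherwise the bounds exceed one for suitable $C$. Steps 1 and 2 apply to both lemmas.

**Step 1. From probabilities to volumes.**

Consider a pure window. Bidders who use none of its bids multiply the other bidders' winning probabilities by a common constant in $[2^{-n},1]$. Round this constant up to a multiple $\omega$ of $\delta$ and discard those bidders. From now on, $W_i$ means $\omega$ times expression (1) for the remaining bidders. By (3), the rounding moves each indifference value between used bids by at most $C\delta$.

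By monotonicity, each remaining bidder has *thresholds* $t_i(b)\in\delta\mathbb Z\cap(0,1)$ with $G_i(b)=F_i(t_i(b))$. These are defined for each bid in the window and for the bid just above it. If $b<b'$ are successive bids used by $i$ in the window, then (3) and Lemma 1 give

$$
|v_i(b,b')-t_i(b')|\le C\delta,\qquad v_i(b,b')-\lambda b'\ge c,\qquad W_i(b')-W_i(b)\ge c(b'-b). \tag{6}
$$

The thresholds cut $[0,1]$ into *cells*. In Lemma 2, each remaining bidder has her own copy of $[0,1]$, cut by her own thresholds. In Lemma 3 there is one copy, cut by everyone's thresholds. There are at most $n(L+2)$ cells in all.

For each cell $J$, let $\gamma_J$ be its length rounded up to a power of two. Let $s_J$ be the larger of $\gamma_J$ and the corresponding number for its left neighbour, if it has one. The *shape* of the window consists of:

- its position, the set of atoms in it, and $\omega$;
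- the order of the thresholds on each copy, including coincidences;
- the numbers $\gamma_J$.

The first two items can be chosen in at most $S^CC^L$ ways.

Fix a shape that can occur. Let $y$ be the vector of probabilities of the cells, omitting the last cell of each copy. Every $G_i(b)$ is a specified sum of coordinates of $y$. For a threshold vector $t$ of this shape, let $E_t$ be the set of $y$ that occur with $t$ in such a window, for some measurable densities with values in $[1/K,K]$. This set is semialgebraic, and hence measurable, because the game depends only on finitely many type probabilities.

The union $E=\bigcup_tE_t$ lies in the box $\prod_J[0,K\gamma_J]$. Let $\rho$ be the fraction of the box that it occupies.

The vector $y$ determines all the indifference values. By (6), it leaves at most $C$ choices for each threshold other than a bidder's first and last. Each $y$ therefore belongs to at most $S^{2n}C^L$ of the sets $E_t$, and

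$$\sum_t\operatorname{vol}(E_t)\le S^{2n}C^L\operatorname{vol}(E).$$

For each fixed $t$, Lemma 4 bounds the density of the random vector $y$. The reciprocal length of each omitted cell is at most $S$. Summing over $t$ gives

$$
\mathbb P(\text{the shape occurs})\le S^CC^L\,\rho\prod_J\log^2(2/s_J). \tag{7}
$$

**Step 2. A volume bound for every shape.**

We show that

$$
\rho\le S^CC^LM^{-cL}. \tag{8}
$$

*Locating the winning probabilities.* Successive thresholds of a bidder differ by at most $C\varepsilon$. So the list of all the numbers $\lfloor t_i(b)/\varepsilon\rfloor$ has at most $M^CC^L$ possible values. Fix this list. For successive bids $b<b'$ used by $i$, formula (3) reads

$$W_i(b')=W_i(b)+\frac{(b'-b)\kappa_i(b)}{v_i(b,b')-\lambda b'}.$$

By (6), the denominator is at least $c$ and is known to within $C\varepsilon$. Given $\lfloor W_i(b)/\varepsilon^2\rfloor$, there are therefore at most $C(b'-b)/\varepsilon$ possibilities for $\lfloor W_i(b')/\varepsilon^2\rfloor$. A bidder's gaps $(b'-b)/\varepsilon$ sum to at most $L$, so their product is at most $2^L$. At her first atom there are at most $M^2+1$ possibilities.

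We can thus split $E$ into at most $M^CC^L$ pieces such that, on each piece, $W_i(b)$ lies in a prescribed interval of length $\varepsilon^2$ for every atom $(i,b)$. It remains to bound the volume of one piece.

*New coordinates.* Begin with the endpoints of each copy marked. Go through the atoms $(i,b)$ in increasing order of $b$. At each atom, mark one at a time the unmarked threshold points that enter formula (1) for $W_i(b)$. Call this the first phase. Afterwards, mark any remaining threshold points.

Measure distance by adding the numbers $\gamma_J$ of the intervening cells, which never understates the true distance. When a point $p$ is marked, let $p^*$ be a nearest previously marked point on its copy, at distance $d_p$. Put $z_p=F(p)-F(p^*)$, where $F$ is the distribution on that copy. All these choices can be made from the shape alone.

The map $y\mapsto z$ is a composition of triangular affine maps with unit diagonal, so it preserves volume. On $E$ we have $|z_p|\le Kd_p$. Marking $p$ splits a gap of length $\ell$ into lengths $\ell'$ and $\ell''$, and $d_p\le2\ell'\ell''/\ell$. These bounds telescope to

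$$
\prod_pd_p\le C^L\prod_J\gamma_J. \tag{9}
$$

*Many of the $d_p$ are large.* Take any window of the given shape. By Lemma 1(c) and (d), its atoms have total mass at least $cL\varepsilon$. The thresholds of some bidder $j$ therefore span an interval of length at least $cL\varepsilon$. The same two statements show that any $C$ consecutive bids include one used by an opponent of $j$. With Lemma 1(a), it follows that the $C\varepsilon$-neighbourhood of the points marked in the first phase covers this interval.

The neighbourhood of the marked points initially has length at most $C\varepsilon$. Marking $p$ adds at most $\min(d_p,C\varepsilon)$ to its length, and at most $n(L+1)$ points are marked. So at least $cL$ points of the first phase have $d_p\ge c\varepsilon$. Each atom marks at most $2n$ points. There are consequently at least $cL$ atoms that mark such a point.

*Integration.* Consider one of these atoms $(i,b)$ and its point $p$. The value $W_i(b)$ depends only on coordinates marked at this atom or earlier. Each of its arguments in (1) is a constant plus a sum of such coordinates, and at least one of these sums includes $z_p$. When all the arguments are at least $1/2$, each partial derivative of $W_i(b)$ is at least $c$.

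With the other coordinates fixed, the prescribed interval for $W_i(b)$ therefore confines $z_p$ to an interval of length at most $C\varepsilon^2\le C\varepsilon d_p$. Now integrate out the coordinates marked after the first phase, and then those of each atom in reverse order, taking $z_p$ first at each selected atom. The piece has volume at most $(C\varepsilon)^{cL}\prod_p2Kd_p$. Together with (9), this proves (8).

Each $\gamma_J$ has at most $C\log S$ possible values, and $\log(2/s_J)\le C\log S$. Summing (7) over shapes now proves the first assertion of Lemma 3.

**Step 3. Atoms of very small mass.**

It remains to remove the factor $(\log S)^{CL}$. Consider the setting of Lemma 2. Apart from the two outer cells of each copy, cells now correspond to atoms, so we write $\gamma_a$ and $s_a$ for an atom $a$. Call an atom *inner* if it is neither its bidder's first nor her last in the window.

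Let $a=(i,b)$ be inner, and let $b_\pm=b\pm k_\pm\varepsilon$ be the neighbouring bids used by $i$. Put $D_-=W_i(b)-W_i(b_-)$ and $D_+=W_i(b_+)-W_i(b)$. By (3),

$$
P_a:=\lambda(k_++k_-)D_-D_++\kappa_i(b)\,(k_+D_--k_-D_+)=\frac{D_-D_+}{\varepsilon}\big(v_i(b,b_+)-v_i(b_-,b)\big). \tag{10}
$$

The last bracket is within $C\delta$ of the length of the cell of $a$. Hence $|P_a|\le C\gamma_a/\varepsilon$ on $E$.

Given the numbers $G_j(b_-)$, the first expression in (10) is a polynomial of degree at most $2n$ in the masses of the opposing atoms in $[b_-,b_+]$. Let $\|P_a\|$ be its largest absolute value as each of these masses ranges over its interval $[0,K\gamma]$. Let $\gamma'_a$ be the largest $\gamma$ of an opposing atom in $[b_-,b)$, or zero if there is none.

We claim that each inner atom can be given one of the following labels, with the bounds holding for all choices of $G_j(b_-)\in[1/2,1]$:

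- *ordinary:* $\|P_a\|\ge c\varepsilon^2$;
- *special:* $\|P_a\|\ge c\gamma'_a$, $\ s_a\ge c\varepsilon$ and $\gamma_a\le C(\delta+\gamma'_a/\varepsilon)$.

To see this, first set all the variables to zero except the mass $x$ of one opposing atom in $[b_-,b)$. Then $D_+=0$ and $D_-\ge cx$. So $\|P_a\|\ge c\gamma'_a$ always holds.

Now take any window of the given shape, and call an atom *large* if it meets the bound in Lemma 1(c). If there is a large opposing atom at $b-\varepsilon$, then $a$ is ordinary. Otherwise we are in the model with ties, and some opponent $j$ has a large atom at $b$. Set all the variables to zero except its mass $x$. Then $D_-=D_+=wx$ for some $w\ge c$, and $P_a$ has degree at most two in $x$.

If $k_+\ne k_-$, its linear coefficient is at least $c$ in absolute value. If $k_+=k_-$ and $\lambda=1$, its quadratic coefficient is at least $c$. Since $x$ ranges over an interval containing $[0,c\varepsilon]$, the atom $a$ is ordinary in both cases.

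This leaves $\lambda=0$ and $k_+=k_-=k$, so that $P_a=k(D_--D_+)$. Suppose a second opponent also has a large atom at $b$. Keeping only these two masses $x$ and $x'$ nonzero, formula (1) gives $D_--D_+=-w'xx'/3$ for some $w'\ge c$. Again $a$ is ordinary.

If there is no such second opponent, apply Lemma 1(c) to $(j,b)$. The large atom that it provides can belong only to $i$. That atom is either $a$ or its left neighbour, so $s_a\ge c\varepsilon$.

For the last bound, note that the integrand in (1) is convex in $s$. So $W_i(b)$ is at most the average of the winning probabilities at $b$ when all ties are lost and when all ties are won. The latter is at most $W_i(b_+)$. The former exceeds $W_i(b_-)$ by at most the opposing mass in $[b_-,b)$. Therefore $D_--D_+\le Ck\gamma'_a$. Since $D_\pm\ge ck\varepsilon$ by (6), equation (10) gives $\gamma_a\le C(\delta+\gamma'_a/\varepsilon)$. Thus $a$ is special, and the claim is proved.

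We now use the inequality of Brudnyi and Ganzburg (1973). If a polynomial $P$ of degree at most $q$ has maximum absolute value $\|P\|>0$ on a convex body in $\mathbb R^d$, then $|P|\le u$ on at most a fraction $4d(u/\|P\|)^{1/q}$ of that body. Define

$$
r_a=\min\{1,\gamma_a/\varepsilon^3\}\ \text{ for ordinary } a,\qquad r_a=\min\{1,\gamma_a/(\varepsilon\gamma'_a)\}\ \text{ for special } a,
$$

where $r_a=1$ for a special atom with $\gamma_a'=0$. The constraint $|P_a|\le C\gamma_a/\varepsilon$ holds on at most a fraction $C(k_++k_-)r_a^{1/(2n)}$ of the box of its variables.

Divide the inner atoms into $3n$ classes, according to the bidder and the atom's rank modulo three among her atoms. Within a class, the ranges $[b_-,b_+]$ are disjoint. Draw $y$ uniformly from its box and reveal the masses in increasing order of bid. Successive conditioning gives $\rho\le C^L\prod r_a^{1/(2n)}$, where the product runs over any one class. The geometric mean of these $3n$ bounds and (8) is

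$$
\rho\le S^CC^LM^{-cL}\prod_{a\text{ inner}}r_a^{\,c}. \tag{11}
$$

**Step 4. Summing over shapes.**

Insert (11) into (7). Fix the first two items of the shape, the labels, and the numbers $\gamma_J$ of the at most $4n$ cells that are not inner atoms. These choices, together with the logarithmic factors of those cells, cost at most $S^CC^L$.

Next, sum over the $\gamma_a$ of the inner atoms, starting from the highest bid. An ordinary atom contributes at most

$$\sum_{\gamma\in\{1,1/2,1/4,\dots\}}\log^2(2/\gamma)\min\{1,\gamma/\varepsilon^3\}^c\le C\log^3M.$$

For a special atom, $\log^2(2/s_a)\le C\log^2M$, and $\gamma'_a$ depends only on lower bids. We must sum $r_a^c$ over the powers of two in $[\delta,\,C(\delta+\gamma'_a/\varepsilon)]$. Those below $\varepsilon\gamma'_a$ contribute a bounded geometric series, and at most $C\log M$ others remain. So this atom also contributes at most $C\log^3M$.

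The total is at most $S^C(C\log^3M)^{nL}M^{-cL}$. Reducing $c$ proves Lemma 2.

For symmetric equilibria in Lemma 3, the cells correspond to the atoms of any one bidder, and $P_a$ is a polynomial of degree at most $2n$ in the common masses. If the atom at $b-\varepsilon$ is large, keeping only its mass nonzero shows as before that $a$ is ordinary. Otherwise $a$ itself is large, by Lemma 1(c). Then $\min\{1,\gamma_a/\varepsilon^3\}=1$, so the volume bound used for ordinary atoms holds trivially. Steps 3 and 4 therefore apply with every inner atom treated as ordinary. ∎

### Proof of Propositions 1 and 3

Fix an integer $K$. In the settings of Propositions 1 and 3(a), the probability of a pure window of length $L$, with densities in $[1/K,K]$, is at most $S^CM^{-cL}$. The same holds in Proposition 3(b), with a smaller $c$, provided $S\le\exp(M^{c'})$ for a small enough $c'$.

Take $L=\lceil C_1\log S/\log M\rceil$, with $C_1$ so large that this probability is at most $S^{-3}$. We have $\sum_M\sum_{S\ge M}S^{-3}<\infty$. By the Borel–Cantelli lemma, almost surely such windows occur for only finitely many $M$. This holds for all $K$ at once and for any choice of the unperturbed functions. Every profile of continuous positive densities takes values in some $[1/K,K]$, so the exceptions form a Borel set of the kind required in Section 2.

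If there is no pure window of length $L$, each block of $L$ bids in the upper range contains a mixed bid or some bidder's highest bid. Write $X=M\log M/\log S$. The number of mixed bids is then at least $\lfloor cM/L\rfloor-n\ge c_1X-n-1$, for some $c_1>0$. Put $c_2=c_1/(n+2)$. This number is at least $c_2X$ whenever $c_2X\ge1$, so it is always at least $\lfloor c_2X\rfloor$. ∎

### Proof of Proposition 2

The game with continuous valuations and discrete bids has a monotone pure equilibrium without overbidding (cf. Athey, 2001). We recall the argument. Map each profile of bid distributions to those generated by best responses that do not exceed the valuation. Such responses exist, since overbidding is never better than bidding zero. The correspondence has convex values and a closed graph, so Kakutani's theorem gives a fixed point. It can be taken symmetric if the bidders are identical.

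At the fixed point, $G_j(\varepsilon)\ge F_j(\varepsilon)\ge c\varepsilon$. Distinct bids therefore give distinct affine payoff functions of $v$. So the best response is unique except at finitely many valuations, and it is monotone by (2). Let $\tau_i(b)$ be its thresholds, so that $G_i(b)=F_i(\tau_i(b))$. At most $nM$ of them are nonzero.

Dirichlet's theorem states that, for real numbers $\alpha_r$ and positive integers $Q_r$, there is an integer $1\le q\le\prod_r Q_r$ such that each $q\alpha_r$ is within $1/Q_r$ of an integer. Apply it to the numbers $M\tau_i(b)$, with every $Q_r$ equal to $Q=\lceil C_2M^n\rceil$, and put $S=Mq$. For large $M$ we have $M\le S\le MQ^{nM}\le M^{(n^2+1)M}$. Each threshold is within $\delta/Q$ of a multiple of $\delta$.

Let each discrete type bid as that valuation does in the continuous equilibrium. Winning probabilities, and hence payoffs, change by at most $C\delta/Q$. Since $\theta\in(0,1)$, each type $v$ is at least $c\delta$ away from $0$, from $1$ and from every threshold.

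Let $b$ be the bid of type $v$ of bidder $i$, and let $A$ be its advantage over another bid $b'$ in the continuous equilibrium. Put $D=W_i(b)-W_i(b')$. The advantage is affine in the valuation with slope $D$, and it is nonnegative on $[v-c\delta,v+c\delta]$. Combining this with (2) gives

$$
A\ge\max\{c\delta|D|,\ \varepsilon\kappa_i(b)-|D|\}\ge \tfrac{c}{2}\,\delta\varepsilon\,\kappa_i(b). \tag{12}
$$

We have $\kappa_i(b)\ge c\varepsilon^{n-1}$, except when $b=0$ in the first-price auction without ties. Outside that case, a large enough $C_2$ ensures that $b$ remains strictly better than $b'$. In that case $v<\varepsilon$, since any valuation above $\varepsilon$ profits from bidding $\varepsilon$. Every positive bid then has a strictly negative payoff in the discrete game. ∎

### Proof of Proposition 4

**Step 1. Symmetric pure equilibria.**

If $b>0$ is used, then $W(b-\varepsilon)<W(b)$, so $b-\varepsilon$ is used too. The bids used are therefore $0,\varepsilon,\dots,N\varepsilon$. They begin at thresholds $0=t_0<t_1<\dots<t_N<1$, and $W(k\varepsilon)=F(t_k)^{n-1}$. Define

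$$
\begin{aligned}
&\Lambda(q)=q^{n-1}, &&\phi_k(v)=\varepsilon/v &&(\lambda=0),\\
&\Lambda(q)=(n-1)\log q, &&\phi_k(v)=\log\frac{v-k\varepsilon}{v-(k+1)\varepsilon} &&(\lambda=1),
\end{aligned}
$$

where $v>\lambda(k+1)\varepsilon$. By (3),

$$
\Lambda(F(t_{k+1}))-\Lambda(F(t_k))=\phi_k(v_k)\quad\text{for some } v_k\in[t_{k+1}-(1-\theta)\delta,\ t_{k+1}+\theta\delta]. \tag{13}
$$

When $\lambda=1$ and $k=0$, the equation is replaced by $v_0=\varepsilon$, which allows at most two values of $t_1$. In every other case, at most one grid point $t_{k+1}$ satisfies (13) given $t_k$, because $\Lambda\circ F$ increases and $\phi_k$ decreases. This is the uniqueness argument of Rasooly and Gavidia-Calderon (2020, Lemmas 5 and 11).

For any fixed $\eta>0$, if $t_{k+1}\ge\eta$, then (5) and (13) give

$$
t_{k+1}-\lambda(k+1)\varepsilon\ge c,\qquad c\varepsilon\le t_{k+1}-t_k\le C\varepsilon,\qquad |\phi_k'|\le C\varepsilon\ \text{ on } [t_{k+1}-\delta,1]. \tag{14}
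$$

Also $1-t_N\le C\varepsilon$, since the top type does not gain from bidding one step more. The mesh of the thresholds thus tends to zero.

Summing the indifference conditions shows that the expected payment at the top bid is $\sum_kv_k\big(F(t_{k+1})^{n-1}-F(t_k)^{n-1}\big)$, which tends to $\mu$. This payment also equals $N\varepsilon+o(1)$. Hence $N=(\mu+o(1))M$, uniformly over densities in $[1/K,K]$. The same argument applies with continuous valuations, taking $\delta=0$.

**Step 2. The upper bound.**

Fix $\eta>0$ and repeat the proof of Proposition 2 with a symmetric equilibrium. Use $Q_r=\lceil C_2M^n\rceil$ for the positive thresholds below $\eta$. There are at most $\eta M$ of them, since nobody overbids. Use $Q_r=\lceil C_2M\rceil$ for the thresholds in $[\eta,1)$. Thresholds equal to one need no approximation.

Each $W(b)$ depends only on $\tau(b)$. There are three cases in the comparison of $b$ with $b'$:

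- If $\tau(b)\ge\eta/2$, then (12) gives $A\ge c\delta\varepsilon$.
- If $\tau(b)<\eta/2$ and $\tau(b')\ge\eta$, then $|D|\ge c$, so $A\ge c\delta$.
- Otherwise both thresholds are below $\eta$, and the earlier argument applies unchanged.

For large $C_2$, we obtain a symmetric pure equilibrium with $S\le M^{(\mu+n\eta+o(1))M}$. Since $\eta$ is arbitrary, this proves the upper bound.

**Step 3. The lower bound for large $S$.**

Let $\psi(x)=\exp(-1/(x(2-x)))$ on $(0,2)$, and let $\psi=0$ elsewhere. Perturb the distribution function by

$$\sum_{j\ge1}2^{-j^2}\sum_{m=0}^{2^j-2}\zeta_{jm}\,\psi(2^jv-m),$$

where the $\zeta_{jm}$ are independent and uniform on $[-1,1]$. The series converges with all its derivatives and vanishes at $0$ and $1$. We call its terms *bumps*.

We will condition on all coefficients outside a single large scale $j$. The bumps of that scale change the density and $\mu$ by $o(1)$. If the density bounds hold for one value of their coefficients, they therefore hold for all values after doubling $K$. We may restrict attention to this case.

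Choose $j$ with $\varepsilon^2/2<2^{-j}\le\varepsilon^2$, put $\sigma=2^{-j^2}$, and suppose that $\delta\le\sigma$. Condition on the other scales. Let $F^0$ be the distribution without scale $j$, and let $\mu^0$ be its value of $\mu$.

Fix a small $\eta>0$. Let $R_k$ count the grid sequences $t_1<\dots<t_k$ that satisfy (13) and, for each $l\ge\eta M$, the bounds

$$\eta/2\le t_l\le1-c,\qquad t_l-\lambda l\varepsilon\ge c,\qquad t_l-t_{l-1}\ge c\varepsilon.$$

By Step 1, a symmetric pure equilibrium supplies such a sequence of length $\lfloor(\mu^0-\eta)M\rfloor$. Here $t_l\ge\eta/2$ because nobody overbids, and $t_l\le1-c$ because at least $\eta M/2$ thresholds remain. Step 1 also gives $R_1\le2$ and $R_{k+1}\le R_k$.

Let $k\ge\eta M$. Fix a sequence of length $k$, and condition on the bumps whose supports meet $[0,t_k]$. This determines whether the sequence is counted in $R_k$. Every candidate $t$ for the next threshold lies in the middle half of a bump that has not been revealed. So $F(t)$ has conditional density at most $C/\sigma$, while (13) confines it to an interval of length $C\varepsilon\delta$.

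Moreover, (13) requires $\Lambda(F^0(t))-\phi_k(t)$ to be within $C\sigma$ of $\Lambda(F(t_k))$. This function of $t$ has slope at least $c$, so at most $C\sigma/\delta$ candidates are possible. Multiplying these bounds gives

$$\mathbb E R_{k+1}\le C\varepsilon\,\mathbb E R_k.$$

The conditional probability of a symmetric pure equilibrium is therefore at most $2(C\varepsilon)^{(\mu^0-3\eta)M}$. Its sum over $1/\sigma\le S\le M^{(\mu^0-4\eta)M}$ is at most $C^MM^{-\eta M}$.

**Step 4. The lower bound for small $S$.**

Now suppose $\delta>\sigma$, so that $\log S\le C\log^2M$. Choose a new scale $j$ with $\log^2M\le2^j<2\log^2M$. Its amplitude is $\sigma'=2^{-j^2}=M^{-o(1)}$. Select at least $c\log^2M$ bumps of this scale with disjoint supports in $[1/4,3/4]$, ordered from left to right. Condition on all other coefficients, and fix $S$ and $t_1$.

Suppose that two vectors of the selected coefficients give distributions $F$ and $\tilde F$, each with a symmetric pure equilibrium whose first threshold is $t_1$. Suppose that the vectors first differ at a certain bump, where the coefficient of $\tilde F$ is larger by $\Delta$. We claim that $\Delta\le\sqrt\varepsilon$.

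Up to the right end of that bump, $u=\tilde F-F$ equals $\Delta\sigma'\psi(2^jv-m)$. Put $H=\Lambda(\tilde F)-\Lambda(F)$. Both functions vanish to the left of the bump. Since $|\psi'|\le2\psi\log^2(1/\psi)$, on the bump we have

$$
cu\le H\le Cu,\qquad |H'|\le C(u+|u'|),\qquad |u'|\le C2^ju\log^2(1/u). \tag{15}
$$

Suppose that the thresholds of the two equilibria agree up to $t_k$, which lies left of the bump's midpoint. Subtracting the two versions of (13) and using (14), we see that $H$ has changed by at most $C\varepsilon\delta$ at each step. As $k\le M$, this gives

$$
u(t_k)\le C\delta. \tag{16}
$$

By (15), $u$ remains $O(\delta)$ on $[t_k,t_k+C\varepsilon]$, and $H$ varies there by at most $C\varepsilon\delta\log^6M=o(\delta)$.

Let $t$ and $\tilde t$ be the two next thresholds. If either lies left of the bump, they agree by the uniqueness in Step 1. Otherwise, subtracting the two versions of (13) once more gives

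$$c|t-\tilde t|\le|H(t)-H(t_k)|+C\varepsilon\big(|t-\tilde t|+\delta\big).$$

Hence $|t-\tilde t|<\delta$. Both are grid points, so $t=\tilde t$.

By induction, (16) holds at the last threshold before the midpoint, where $u\ge c\Delta\sigma'$. Thus $\Delta\le C\delta/\sigma'\le\sqrt\varepsilon$, as claimed.

Given the earlier coefficients, the existence of an equilibrium therefore confines each selected coefficient to an interval of length $\sqrt\varepsilon$. By Fubini's theorem, its probability is at most $\exp(-c\log^3M)$. There are at most $\exp(C\log^2M)$ pairs $(S,t_1)$ to consider.

The total probabilities in Steps 3 and 4 are both summable in $M$. By the Borel–Cantelli lemma, almost surely on the event that the density takes values in $[1/K,K]$, no $S$ with $M\le S\le M^{(\mu-5\eta)M}$ admits a symmetric pure equilibrium once $M$ is large. Taking all integers $K$ and all rational $\eta>0$ completes the proof. ∎
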